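\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\eps}{\varepsilon}

\title{Dictionary Learning Survives Noise Down to the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

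\begin{abstract}
Dictionary learning factors a data matrix into a set of atoms and a matrix of sparse codes. With $m$ atoms in dimension $\alpha m$ and a fraction $\rho$ of nonzero coefficients, the observations outnumber the unknowns once there are more than $\alpha m/(\alpha-\rho)$ samples. Replica calculations dating from 2013 identified this count as the phase transition of Bayes-optimal learning, but their ansatz was later found to be inexact. Algebraic uniqueness arguments cannot take its place when the data are noisy, because the precision they require may grow with the dimension. We prove that, in the Bernoulli--Gaussian model, the count is exactly the threshold for recovery under noise of dimension-independent strength. Above it, the dictionary and the codes can be estimated to any fixed relative accuracy under every perturbation of sufficiently small constant relative size, including adversarial ones. Below it, the asymptotic Bayes error stays above a positive constant however weak the Gaussian noise is. We also determine the normalized mutual information of the model up to an additive term that is bounded uniformly in the noise level.
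\end{abstract}

\section{Introduction}

Suppose that $n$ samples in $\R^d$, arranged as the columns of a matrix $Y$, are generated by
\begin{equation}\label{eq:model}
Y=AX+\sigma W .
\end{equation}
The dictionary $A\in\R^{d\times m}$ has i.i.d.\ $\cN(0,1/m)$ entries. The code matrix $X\in\R^{m\times n}$ has i.i.d.\ entries that are standard Gaussian with probability $\rho$ and zero otherwise. The noise $W$ is standard Gaussian, and the three matrices are independent. We work in the proportional regime
\[
d=\lfloor\alpha m\rfloor,\qquad n=\lfloor\beta m\rfloor,\qquad 0<\rho<\alpha\le1,\qquad \beta>0,\qquad m\to\infty .
\]
Each entry of $AX$ has variance $\rho$, so a fixed $\sigma$ is a fixed signal-to-noise ratio. The order and signs of the atoms (the columns of $A$) cannot be determined. We therefore measure error by
\begin{equation}
\ell(B,A)=\frac1{\sqrt m}\min_{\Pi}\|B-A\Pi\|_F,\qquad
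\cR_m(\sigma)=\inf_{\hat A}\ \E\,\ell\big(\hat A(Y),A\big)^2,
\end{equation}
where $\Pi$ ranges over signed permutation matrices and $\hat A$ over all estimators.

There are about $(\alpha+\rho\beta)m^2$ real unknowns and $\alpha\beta m^2$ observations. The two numbers agree at the \emph{counting bound}
\begin{equation}
\beta^*=\frac{\alpha}{\alpha-\rho}.
\end{equation}
The replica analyses of this model \cite{SK13,KMZ13,KKMSZ16}, whose conclusions are stated as conjectures in \cite{KKMSZ16}, give a formula for the limiting optimal error and place its zero-noise transition at $\beta^*$. Read as a statement about weak noise, the prediction is
\begin{equation}\label{eq:conj}
\lim_{\sigma\downarrow0}\ \limsup_{m\to\infty}\cR_m(\sigma)=0\quad\text{if }\beta>\beta^*,
\qquad
\lim_{\sigma\downarrow0}\ \liminf_{m\to\infty}\cR_m(\sigma)>0\quad\text{if }\beta<\beta^*.
\end{equation}
It has since emerged that the underlying ansatz is not exact when the rank grows with the dimension \cite{MKMZ22,BM22}, which leaves \eqref{eq:conj} without a reliable derivation.

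The order of limits in \eqref{eq:conj} is the source of the difficulty. Even if an exact factorization is unique, a very different one could reproduce the data to within a relative error that vanishes as $m$ grows. Conversely, a continuum of exact factorizations could have negligible diameter. When $A$ is known, the corresponding stability question was settled by Wu and Verd\'u \cite{WV12}, but there the observations are linear in the unknowns.

For unknown $A$, the uniqueness theorems of \cite{AEB06,HS15} and their extension to noisy data \cite{GH19} use exponentially many samples in our regime. Cohen and Gillis \cite{CG19} need only linearly many suitably placed samples, for complete dictionaries and exact data. Rigidity theory connects the count to local uniqueness, again for exact data \cite{STW18}. Noise is allowed in the local analysis of \cite{GJB15} and in the algorithm of \cite{BKS15}, under stronger sparsity assumptions and with more samples. To our knowledge, neither half of \eqref{eq:conj} has been proved.

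We establish both, proceeding from a linearized model to the full one. Our contributions are as follows.
\begin{enumerate}
\item For every $\beta>\beta^*$, both $A$ and $X$ can be recovered to any fixed accuracy under all perturbations of small constant relative size (Theorem~\ref{thm:main}). For every $\beta<\beta^*$, the Bayes error has a positive floor that does not depend on $\sigma$ (Theorem~\ref{thm:converse}).
\item For every $\beta$, the mutual information between $AX$ and $Y$, divided by $m^2$, equals $\min\{\alpha\beta,\alpha+\rho\beta\}\log(1/\sigma)$ up to a bounded term (Theorem~\ref{thm:info}). This follows from an exact spectral law for the linearized problem (Theorem~\ref{thm:mp}).
\end{enumerate}

Section~\ref{sec:linear} treats the linearized model and Section~\ref{sec:info} computes the information in the bilinear one. Sections~\ref{sec:above} and~\ref{sec:below} cover the two sides of the threshold, and Section~\ref{sec:disc} discusses what remains open. Proofs are collected in the appendices.

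\paragraph{Notation:} We write $a_i$ and $x_j$ for columns, $S_j$ for the support of $x_j$, and $A_S$ for the columns of $A$ indexed by $S$. A \emph{random support} contains each index independently with probability $\rho$. The orthogonal projector onto the complement of the column space of $U$ is $P(U)$. For matrices, $\|\cdot\|$ is the operator norm, and $h$ denotes differential entropy. Unless stated otherwise, positive constants $c,C$ depend only on $(\alpha,\rho,\beta)$. How large $m$ must be may depend on all fixed parameters, including $\sigma$. An event holds w.h.p.\ if its probability tends to one.

\section{Linearized Model and the Marchenko--Pastur Law}\label{sec:linear}

If $A$ moves in a direction $B$, the $j$-th sample moves by $Bx_j$. Adjusting the nonzero coefficients absorbs all of this except $P(A_{S_j})Bx_j$. Local sensitivity to the dictionary is thus governed by the quadratic form $\sum_j\|P(A_{S_j})Bx_j\|^2$.

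The projectors in this sum are strongly dependent, as any two supports share a constant fraction of their atoms. A change of basis makes them tractable. Define
\[
\Sigma=AA^\top,\qquad \tA=\Sigma^{-1/2}A,\qquad \tP_S=P(\tA_S),\qquad \theta=1-\rho/\alpha=1/\beta^*.
\]

\begin{lemma}\label{lem:iso}
For a random support $S$ independent of $A$, we have $\E\big\|\E[\tP_S\mid A]-\theta I\big\|_F^2=o(m)$.
\end{lemma}

The proof is a leave-one-out computation similar to those used for expected sketching projections in \cite{DLLM20}. This isotropy determines the whole spectrum of the whitened form, whose $md\times md$ matrix is
\begin{equation}
M=\frac1{\rho m}\sum_{j=1}^n x_jx_j^\top\otimes\tP_{S_j}.
\end{equation}
Let $\mu_\lambda$ be the Marchenko--Pastur law with an atom of mass $(1-\lambda)_+$ at zero and density $\sqrt{(t_+-t)(t-t_-)}/(2\pi t)$ between $t_\pm=(1\pm\sqrt\lambda)^2$.

\begin{theorem}\label{thm:mp}
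The empirical eigenvalue distribution of $M$ converges weakly, in probability, to $\mu_\lambda$ with $\lambda=\beta/\beta^*$.
\end{theorem}

So the roughly $n(d-\rho m)$ structured constraints on $B$ have the same limiting spectrum as an equal number of independent Gaussian constraints. In particular, the atom at zero disappears exactly at the counting bound.

\section{Bilinear Model and Mutual Information}\label{sec:info}

A derivative says nothing by itself about distant factorizations. However, the data are a quadratic function of the unknowns, and $q$ quadratic equations in $q$ variables have at most $2^q$ nondegenerate solutions. Multiplicity therefore costs only a constant amount of entropy per observation. B\'ezout's theorem has been used in this way for fading channels of fixed size \cite{KRDH14}. The version we need also accounts for an estimator of some of the inputs. Below, $\partial_KF$ denotes the columns of the Jacobian of $F$ indexed by $K$.

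\begin{lemma}\label{lem:entropy}
Let $F:\R^p\to\R^q$ be polynomial of degree at most two, let $Z\sim\cN(0,I_p)$, and suppose $h(F(Z))$ is finite. Let $K_0,K_1\subset\{1,\dots,p\}$ be disjoint, and define $\cJ\ge0$ by
\[
\cJ(z)^2=\sum_{K\supset K_0,\ |K|=q}\det\big(\partial_KF(z)\big)^2 .
\]
For any measurable $g_1,\dots,g_L:\R^q\to\R^{K_1}$ and any $\tau\in(0,1]$,
\[
h(F(Z))\ge\E\log\cJ(Z)+\big(|K_0|+|K_1|-q\big)\log\frac1\tau
-\frac{\E\min_l\|Z_{K_1}-g_l(F(Z))\|^2}{2\tau^2}-\log(4^pL).
\]
\end{lemma}

Theorem~\ref{thm:mp} controls the Jacobian term. Write
\[
\cI_n=I(AX;Y)=h(Y)-\tfrac{nd}{2}\log(2\pi e\sigma^2),\qquad \Delta=\min\{\alpha\beta,\ \alpha+\rho\beta\}.
\]

\begin{theorem}\label{thm:info}
There is a constant $C$ such that, for every $\sigma\in(0,1]$ and all large $m$,
\begin{equation}
\Big|\,m^{-2}\,\cI_n-\Delta\log(1/\sigma)\Big|\le C .
\end{equation}
\end{theorem}

Below the counting bound, each sample thus contributes about $d\log(1/\sigma)$ nats, as an unstructured vector would. Above it, each contributes only about $\rho m\log(1/\sigma)$, as it would if the dictionary were known.

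\section{Stable Recovery above the Counting Bound}\label{sec:above}

\subsection{Main Result and Interpretation}

We now replace $\sigma W$ by an arbitrary perturbation. For calibration, $\|A\|_F$ is of order $\sqrt m$, while $\|X\|_F$ and $\|AX\|_F$ are of order $m$.

\begin{theorem}\label{thm:main}
Let $\beta>\beta^*$ and $\eps>0$. There are $\delta,c>0$, depending only on $(\alpha,\rho,\beta,\eps)$, and for all large $m$ an estimator $(\hat A,\hat X)$, such that the following holds with probability at least $1-e^{-cm}$ over $(A,X)$. For every $E$ with $\|E\|_F\le\delta m$ there is a signed permutation $\Pi$ with
\begin{equation}
\big\|\hat A(AX+E)-A\Pi\big\|_F\le\eps\sqrt m,\qquad
\big\|\hat X(AX+E)-\Pi^\top X\big\|_F\le\eps m .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:bayes}
If $\beta>\beta^*$, then $\lim_{\sigma\downarrow0}\limsup_{m\to\infty}\cR_m(\sigma)=0$.
\end{corollary}

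A few comments clarify the scope of these statements.
\begin{itemize}
\item The perturbation may depend on $A$ and $X$. The theorem covers data rounded to a grid whose spacing does not depend on $m$. It also covers codes that are only approximately sparse, by taking $E=AX'$ for a small dense $X'$.
\item The estimator receives no supports and no initial guess.
\item Every $\rho<\alpha$ is allowed. This includes $\rho>\alpha/2$, where distinct sparse vectors can have the same image and no restricted isometry condition of order $2\rho m$ holds.
\item The estimator searches over a set of factorizations. We make no claim about its running time.
\end{itemize}

\subsection{From Predictability to Identification}

Theorem~\ref{thm:info} says that a new sample is predictable from the earlier ones, up to $O(m)$ nats beyond its own coefficients. This slack is comparable to the entropy of a support, so it does not directly exclude competing dictionaries. We first apply it to \emph{subspaces}, which become much more distinguishable as the noise shrinks. Given $A$ and its support $S$, a sample has law $\cN_{A_S}$, where $\cN_U=\cN(0,UU^\top+\sigma^2I)$.

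\begin{lemma}\label{lem:classes}
Let $\sigma\le2^{-8}$, $\kappa\ge0$, and let $f$ be any density on $\R^d$. The matrices $U$ with $d$ rows, $\|U\|\le3$ and $\KL[\cN_U\,\|\,f]\le\kappa$ can be split into at most $4e^{2\kappa}$ classes so that any $U,U'$ in one class satisfy
\[
\|P(U)U'\|_F^2\le\sigma d+\frac{576(\kappa+2)}{\log(1/\sigma)} .
\]
\end{lemma}

This is a packing argument based on Fano's inequality, in the tradition of \cite{YB99}. With $\kappa=O(m)$, it shows that $O(m)$ nats of advice suffice to describe the span of a random set of atoms approximately. A bounded number of such spans confine most atoms to a subspace of small dimension, which gives the following.

\begin{lemma}\label{lem:list}
Let $\alpha<1$, $\beta>\beta^*$ and $\eta>0$. There is $\sigma>0$ such that for all large $m$ one can assign to each $Y$ a set $\cL(Y)\subset\R^{d\times m}$ with two properties. It is covered by $e^{\eta m^2}$ Frobenius balls of radius $\eta\sqrt m$, and $\Prob\{A\in\cL(AX+\sigma W)\}\ge1/2$.
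\end{lemma}

The remaining candidates are tested on a small fraction of held-out samples. As in independent component analysis \cite{Com94}, a true atom is recognized by the non-Gaussianity of the data along it. Call $B\in\R^{d\times m}$ \emph{regular} if $\|B\|\le3$ and all entries of $B^\top B-\alpha I$ are at most $m^{-1/3}$ in magnitude. Let $\nu$ be the law of $\alpha x+\sqrt{\alpha\rho}\,g$, where $x$ is distributed as an entry of $X$ and $g$ is an independent standard Gaussian. For a matrix $R$ with $m$ rows, let $\cD(R)$ be the average, over rows, of the 1-Wasserstein distance between $\nu$ and the empirical law of the row.

\begin{lemma}\label{lem:test}
Let $\beta>0$ be arbitrary. Then $\cD(A^\top AX)\to0$ in probability. Moreover, for every $\eps>0$ there are $b,b'>0$ such that, for all large $m$ and all fixed regular $A,B$ with $\ell(B,A)>\eps$,
\[
\Prob_X\big\{\cD(B^\top AX)\le3b\big\}\le e^{-b'm^2}.
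\]
\end{lemma}

The exponent $b'$ may be tiny, but $\eta$ in Lemma~\ref{lem:list} can be made smaller still, so a union bound removes all distant candidates. We pass from Gaussian to arbitrary perturbations by a change of measure, as in randomized smoothing \cite{CRK19}. Finally we raise the success probability by the blowing-up method \cite{AGK76}.

\section{An Error Floor below the Counting Bound}\label{sec:below}

Comparing the information about $A$ with its rate-distortion function only gives a lower bound of the form $\sigma^c$, which vanishes with the noise. The estimator term in Lemma~\ref{lem:entropy} gives a bound that does not.

\begin{theorem}\label{thm:converse}
If $\beta<\beta^*$, there is $\eps_0=\eps_0(\alpha,\rho,\beta)>0$ such that $\liminf_{m\to\infty}\cR_m(\sigma)\ge\eps_0$ for every $\sigma>0$.
\end{theorem}

In this regime the data already have nearly the largest entropy that their variance permits. An estimator with error $\tau$ would add $\log(1/\tau)$ to our entropy lower bound for each surplus unknown, and for small $\tau$ there is no room for it. Together with Corollary~\ref{cor:bayes}, this proves \eqref{eq:conj}.

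\section{Discussion}\label{sec:disc}

In the proportional Bernoulli--Gaussian model, tolerance to weak noise requires no more samples, to leading order, than the parameter count demands. The transition predicted in \cite{KMZ13,KKMSZ16} is therefore in the right place, and any corrected replica formula must also agree with Theorem~\ref{thm:info}. Several questions remain.
\begin{itemize}
\item We do not obtain a useful rate for $\delta$ in terms of $\eps$. The spectral gap in Theorem~\ref{thm:mp} suggests that $\cR_m(\sigma)$ is of order $\sigma^2$ above the threshold, but we have not proved this.
\item Recovery at $\beta=\beta^*$ is not decided, and Theorem~\ref{thm:converse} does not cover exactly noiseless data.
\item The sample size needed by efficient algorithms may be larger than $\beta^*m$.
\end{itemize}

\appendix

\section{Standard Estimates}

We use the following facts; see \cite{Ver18,BLM13} for the random matrix and concentration inequalities.

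\textbf{(F1)} The extreme singular values of a $d\times k$ matrix with i.i.d.\ $\cN(0,1/m)$ entries lie within $t$ of the interval $m^{-1/2}\big[\,|\sqrt d-\sqrt k|,\sqrt d+\sqrt k\,\big]$, except with probability $2e^{-mt^2/2}$. Hence, except with probability $e^{-cm}$, we have $\|A\|\le3$, a random support satisfies $|S|<d$ and $A_S^\top A_S\succeq cI$, and, if $\alpha<1$, also $\Sigma\succeq cI$. W.h.p.\ $A$ is regular and $\|X\|\le C_0\sqrt m$ for a constant $C_0\ge1$.

\textbf{(F2)} For $k\le k'\le m$, the Gram determinant of $k$ independent $\cN(0,I_{k'}/m)$ vectors is a product of independent variables $\chi^2_r/m$, $k'-k<r\le k'$. Each logarithm has mean at least $\log(r/m)-C$ and variance at most $C$. So the log-determinant has mean at least $-Cm$ and is w.h.p.\ at least $-Cm$.

\textbf{(F3)} An entry of $X$ has the law of $\psi(g)$, with $g$ standard Gaussian and $\psi$ Lipschitz. Indeed, let $\bar\Phi$ be the Gaussian tail function and $\bar\Phi(u_0)=\rho/2$. Take $\psi$ odd, zero on $[0,u_0]$, and defined by $\rho\bar\Phi(\psi(u))=\bar\Phi(u)$ beyond $u_0$. Its derivative is continuous on $[u_0,\infty)$ and tends to one. Gaussian concentration therefore applies to $(\sqrt mA,X)$, with constants depending on $\rho$.

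\section{Proof of Lemma~\ref{lem:iso}}

Put $Q=\E[\tP_S\mid A]$ and $H_S=\sum_{i\in S}\tP_{S\setminus i}\ta_i\ta_i^\top$. Since $\sum_i\ta_i\ta_i^\top=I$, we have $\tP_S=\sum_{i\notin S}\tP_{S\setminus i}\ta_i\ta_i^\top$. The event $i\in S$ is independent of $(A,S\setminus i)$, so
\begin{equation}\label{eq:HQ}
\E[H_S\mid A]=\frac{\rho}{1-\rho}\,Q .
\end{equation}

Let $t_i=\ta_i^\top\tP_{S\setminus i}\ta_i\in[0,1]$. The map $w\mapsto\tA^\top w$ is an isometry onto the row space of $A$. Hence $t_i$ is the squared length of the projection of the $i$-th coordinate vector onto the part of that row space that vanishes on $S\setminus i$. Given $S$, with $k=|S\setminus i|<d$, this part is a uniformly distributed $(d-k)$-dimensional subspace of $\R^{m-k}$. Thus $t_i$ has conditional mean $(d-k)/(m-k)$ and variance at most $1/(m-k)$. It follows that $\E(t_i-t)^2\to0$, where $t=(\alpha-\rho)/(1-\rho)$, and this expectation does not depend on $i$.

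If $\tA_S$ has full column rank, the vectors $\tP_{S\setminus i}\ta_i/t_i$, $i\in S$, form the basis dual to its columns. So they are the columns of $(\tA_S^+)^\top$, and
\[
H_S-t(I-\tP_S)=(\tA_S^+)^\top\operatorname{diag}(t_i-t)_{i\in S}\ \tA_S^\top .
\]
Here $\|\tA_S\|\le1$. By (F1), full column rank and $\|\tA_S^+\|\le C$ hold outside an event of probability $e^{-cm}$, and the left side always has Frobenius norm at most $2m$. Therefore $\E\|H_S-t(I-\tP_S)\|_F^2=o(m)$. By \eqref{eq:HQ}, the conditional mean of this matrix given $A$ is $\frac{\alpha}{1-\rho}(Q-\theta I)$. Jensen's inequality finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:mp}}

We use a block version of the usual resolvent argument \cite{BS10}. Fix $s>\max\{4,2\beta\}$. The number $\gamma=\int(t+s)^{-1}d\mu_\lambda(t)$ satisfies
\begin{equation}\label{eq:mpeq}
1=s\gamma+\lambda\frac{\gamma}{1+\gamma}.
\end{equation}
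Write $\tP_j=\tP_{S_j}$ and $U_j=(\rho m)^{-1/2}x_j\otimes I_d$, so that $M=\sum_jU_j\tP_jU_j^\top$. Let $G=(M+sI)^{-1}$, and let $G_j$ be the same resolvent with the $j$-th summand removed. Denote by $\Gamma$ and $\Gamma_j$ the averages of the $m$ diagonal $d\times d$ blocks of $G$ and $G_j$, and set $R_j=U_j^\top G_jU_j$.

The identity $G_j-G=GU_j\tP_jU_j^\top G_j$ gives $U_j^\top GU_j\tP_j=I-(I+R_j\tP_j)^{-1}$. The diagonal blocks of $GU_j\tP_jU_j^\top$ sum to this same matrix. Averaging the diagonal blocks of $I=sG+GM$ therefore yields
\begin{equation}\label{eq:dyson}
I=s\Gamma+\frac1m\sum_{j=1}^n\Big[I-(I+R_j\tP_j)^{-1}\Big].
\end{equation}

The vector $x_j$ is independent of $G_j$ and has i.i.d.\ centered entries with variance $\rho$ and finite fourth moment. Each entry of $R_j$ is a quadratic form in $x_j$. Summing the variances of these forms gives $\E\|R_j-\Gamma_j\|_F^2\le C\,\E\|G_j\|_F^2/m^2\le C$. Moreover, $G_j-G$ is positive semidefinite with rank at most $d$ and norm at most $1/s$, so $\|\Gamma_j-\Gamma\|_F\le\tr(G_j-G)/m\le1$. Thus $\E\|R_j-\Gamma\|_F\le C$. The $\tP_j$ are i.i.d.\ given $A$, so Lemma~\ref{lem:iso} and $\lambda=\beta\theta$ give $\E\|m^{-1}\sum_j\tP_j-\lambda I\|_F^2=o(m)$.

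W.h.p.\ $\|x_j\|^2\le2\rho m$ for all $j$. In that case $\|R_j\|\le1/2$, and
\[
\big\|(I+R_j\tP_j)^{-1}-(I+\gamma\tP_j)^{-1}\big\|_F\le2\|R_j-\gamma I\|_F .
\]
Since $I-(I+\gamma\tP_j)^{-1}=\frac{\gamma}{1+\gamma}\tP_j$, subtracting \eqref{eq:mpeq} from \eqref{eq:dyson} gives
\[
s\|\Gamma-\gamma I\|_F\le2\beta\|\Gamma-\gamma I\|_F+o_{\Prob}(\sqrt m).
\]
Hence $\tr G/(md)=\tr\Gamma/d\to\gamma$ in probability. Convergence of Stieltjes transforms on a half-line, to the transform of a probability measure, implies weak convergence. \qed

\section{Proof of Lemma~\ref{lem:entropy}}

Let $\varphi$ and $f$ be the densities of $Z$ and $F(Z)$. For $K\supset K_0$ with $|K|=q$, let $\varphi_{K,l}(\cdot\mid y)$ be the following product Gaussian density on the coordinates outside $K$. Those in $K_1$ have means given by $g_l(y)$ and variance $\tau^2$, and the others are standard. Define
\[
w(z)=\sum_{l=1}^L\sum_K f(F(z))\ \varphi_{K,l}\big(z_{K^c}\mid F(z)\big)\ |\det\partial_KF(z)| .
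\]
The map $z\mapsto(F(z),z_{K^c})$ has absolute Jacobian determinant $|\det\partial_KF|$. By B\'ezout's theorem, every point has at most $2^q$ preimages at which this determinant is nonzero. By the area formula, each summand of $w$ has integral at most $2^q$. Thus $\int w\le4^pL$, and Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\E\log\frac{w(Z)}{\varphi(Z)}\le\log(4^pL).
\end{equation}
Put $r=|K_0|+|K_1|-q$. Every admissible $K$ has $|K_1\setminus K|\ge r$, so
\[
\varphi_{K,l}(z_{K^c}\mid y)\ge\varphi(z)\,\tau^{-r}\exp\Big(-\frac{\|z_{K_1}-g_l(y)\|^2}{2\tau^2}\Big).
\]
Also $\sum_K|\det\partial_KF|\ge\cJ$. Keep only the best $l$ in $w(z)$ and insert these two bounds into \eqref{eq:gibbs}. The claim follows because $\E\log f(F(Z))=-h(F(Z))$. \qed

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

\subsection{Upper Bound}

The entries of $Y$ have variance $\rho+\sigma^2$, so $\cI_n\le\frac{nd}2\log(1+\rho/\sigma^2)$. Independence of $A$ and $X$ also gives $\cI_n\le I(A;Y\mid X)+I(X;Y\mid A)$. By concavity of $\log\det$, and since a support has entropy at most $m\log2$,
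\begin{align*}
I(A;Y\mid X)&=\tfrac d2\,\E\log\det\Big(I+\frac{XX^\top}{m\sigma^2}\Big)\le\tfrac{dm}2\log\Big(1+\frac{\rho\beta}{\sigma^2}\Big),\\
I(X;Y\mid A)&\le nm\log2+\tfrac n2\,\E\log\det\Big(I+\frac{A_S^\top A_S}{\sigma^2}\Big)\le nm\log2+\tfrac{\rho nm}2\log\Big(1+\frac1{\sigma^2}\Big).
\end{align*}
The smaller of the two resulting bounds is at most $\Delta m^2\log(1/\sigma)+Cm^2$.

\subsection{Evaluation of the Jacobian}

Let $\mathcal S$ be the event that $|S_j|\le d$ for all $j$, which holds w.h.p. Fix such supports, and put $k=\sum_j|S_j|$ and $q=nd$. The nonzero entries of $X$, together with the entries of $\sqrt mA$ and $W$, form a standard Gaussian vector $Z$ of dimension $p\le Cm^2$. The data are a quadratic function $Y=F(Z)$. Let $K_0$ index the nonzero entries of $X$.

The matrix $\partial_{K_0}F$ is block diagonal with blocks $A_{S_j}$. The remaining columns satisfy $\partial_{K_0^c}F\,(\partial_{K_0^c}F)^\top=\Xi\otimes I_d$, where $\Xi=X^\top X/m+\sigma^2I_n$. Let the columns of $N$ be an orthonormal basis for the complement of the range of $\partial_{K_0}F$. The Cauchy--Binet formula gives
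\[
\cJ^2=\prod_j\det(A_{S_j}^\top A_{S_j})\cdot\det\big(N^\top(\Xi\otimes I)N\big).
\]
Equivalently,
\begin{equation}\label{eq:jac}
\log\frac{\cJ}{\sigma^q}=\frac12\sum_j\log\det(A_{S_j}^\top A_{S_j})+k\log\frac1\sigma+\frac V2,\qquad
V=\log\det\frac{N^\top(\Xi\otimes I)N}{\sigma^2}\ge0 .
\end{equation}

Let $\tN_j$ be an orthonormal basis for the range of $\tP_{S_j}$, and let $\tN$ be block diagonal with these blocks. The columns of $\Sigma^{-1/2}\tN_j$ are a basis for the complement of the range of $A_{S_j}$. With $\Omega=9\Sigma^{-1}$, a change of basis gives
\[
\det\big(N^\top(\Xi\otimes I)N\big)=\frac{\det\big(\tN^\top(\Xi\otimes\Omega)\tN\big)}{\prod_j\det(\tN_j^\top\Omega\tN_j)} .
\]
By (F1) and (F2), w.h.p.\ $\Omega\succeq I$ and $\det\Omega\le e^{Cm}$. Each factor in the denominator is then at most $e^{Cm}$, by interlacing. The numerator is at least
\[
\det\big(\tN^\top(\Xi\otimes I)\tN\big)=\sigma^{2(q-k)}\det(I+\rho M/\sigma^2),
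\]
where we used that $\tN^\top(X^\top X\otimes I)\tN/m$ and $\rho M$ have the same nonzero eigenvalues. So w.h.p.\ $V\ge\log\det(I+\rho M/\sigma^2)-Cm^2$.

The density of $\mu_\lambda$ is $O(t^{-1/2})$ near zero, and hence
\[
\int\log(1+\rho t/\sigma^2)\,d\mu_\lambda\ge\int_{t>0}\log(\rho t/\sigma^2)\,d\mu_\lambda\ge2\min\{1,\lambda\}\log(1/\sigma)-C .
\]
The integrand on the left is continuous and nonnegative, so Theorem~\ref{thm:mp} implies that w.h.p.
\[
V/2\ge\alpha\min\{1,\lambda\}\,m^2\log(1/\sigma)-Cm^2 .
\]
Now take expectations in \eqref{eq:jac}, using (F2) for the first term and $V\ge0$ on the exceptional event. Since $\rho\beta+\alpha\min\{1,\lambda\}=\Delta$, we obtain
\begin{equation}\label{eq:Ejac}
\E\big[1_{\mathcal S}\log(\cJ/\sigma^q)\big]\ge\Delta m^2\log(1/\sigma)-Cm^2
\end{equation}
for large $m$. Terms of size $o(m^2)\log(1/\sigma)$ have been absorbed by taking $m$ large, so $C$ does not depend on $\sigma$.

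\subsection{Lower Bound}

Conditioning on the supports does not increase entropy. For every value of the supports, the conditional entropy of $Y$ is at least $\frac q2\log(2\pi e\sigma^2)$. Therefore
\begin{equation}\label{eq:cond}
\cI_n\ge\E\Big[1_{\mathcal S}\Big(h(F(Z))-\tfrac q2\log(2\pi e\sigma^2)\Big)\Big],
\end{equation}
where the expectation is over the supports, on which $F$ depends. Apply Lemma~\ref{lem:entropy} with $K_1=\emptyset$ and $\tau=L=1$, and then \eqref{eq:Ejac}. \qed

\section{Proof of Lemma~\ref{lem:classes}}

Let $\mathrm{aff}(U,U')$ be the integral of the geometric mean of the densities of $\cN_U$ and $\cN_{U'}$. Call a family of admissible matrices \emph{separated} if its pairwise affinities are at most $e^{-2\kappa}/10$.

Suppose a separated family has $L=\lfloor4e^{2\kappa}\rfloor+1$ members. Pick one uniformly and observe a draw from its Gaussian law. The mutual information between the index and the draw is at most $\kappa$, since every law is within divergence $\kappa$ of $f$. By the Bhattacharyya and union bounds, maximum likelihood errs with probability at most $(L-1)e^{-2\kappa}/10<1/2$. Fano's inequality then gives $\frac12\log L\le\kappa+\log2$, a contradiction.

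So a maximal separated family has at most $4e^{2\kappa}$ members, which we call centers. Assign each admissible $U$ to a center $U_0$ with $\mathrm{aff}(U,U_0)>e^{-2\kappa}/10$. This defines the classes.

Write $\Psi_U=UU^\top+\sigma^2I$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Psi_{U_0}^{-1}\Psi_U$. Then
\[
\mathrm{aff}(U,U_0)=\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}.
\]
Each factor is at most one. If $\lambda_i\notin[\sigma^{1/2},\sigma^{-1/2}]$, its factor is at most $(2\sigma^{1/4})^{1/2}\le\sigma^{1/16}$. There are thus at most $r=32(\kappa+2)/\log(1/\sigma)$ such indices. On a subspace of codimension at most $r$, the quadratic forms $\Psi_U$ and $\Psi_{U_0}$ are within a factor $\sigma^{-1/2}$ of each other.

If $U$ and $U'$ share a center, it follows that $v^\top\Psi_{U'}v\le\sigma^{-1}v^\top\Psi_Uv$ on a subspace of codimension at most $2r$. A unit vector $v$ in this subspace with $U^\top v=0$ has $\|U'^\top v\|^2\le\sigma$. The range of $P(U)$ has an orthonormal basis in which all but at most $2r$ vectors are of this kind, and the others satisfy $\|U'^\top v\|^2\le9$. Hence $\|P(U)U'\|_F^2\le\sigma d+18r$. \qed

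\section{Proof of Lemma~\ref{lem:list}}

\subsection{The Predictive Density}

Let $y$ be an additional sample from \eqref{eq:model}, with support $S$, and let $f_Y$ be its conditional density given $Y$. Then
\[
\E\,\KL[\cN_{A_S}\,\|\,f_Y]=h(y\mid Y)-h(y\mid A,S)=\cI_{n+1}-\cI_n-\tfrac12\E\log\det\big(I+A_S^\top A_S/\sigma^2\big).
\]
The samples are exchangeable, so the increments of $\cI_n$ are nonincreasing in $n$. Put $n'=\lfloor(\beta+\beta^*)m/2\rfloor$. Theorem~\ref{thm:info}, applied at $n$ and $n'$, gives
\[
\cI_{n+1}-\cI_n\le\frac{\cI_n-\cI_{n'}}{n-n'}\le\rho m\log(1/\sigma)+Cm .
\]
By (F1), $\frac12\E\log\det(I+A_S^\top A_S/\sigma^2)\ge\rho m\log(1/\sigma)-Cm$. So there is a constant $C_1$, \emph{independent of $\sigma$}, such that for each $\sigma\le1$ and all large $m$,
\begin{equation}\label{eq:pred}
\E\,\KL[\cN_{A_S}\,\|\,f_Y]\le C_1m .
\end{equation}

\subsection{Intersections of a Few Spans}

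For a dictionary $B$ and supports $S^1,\dots,S^T$, define a quadratic form on $\R^{d\times m}$ by
\[
\cQ_B(H)=\frac1T\sum_{t=1}^T\big\|P(B_{S^t})H_{S^t}\big\|_F^2 .
\]
We claim that there is a constant $c_0>0$ with the following property. For each $\xi>0$ there is a $T$, independent of $m$ and $\sigma$, such that for independent random supports and large $m$,
\begin{equation}\label{eq:few}
\Prob\big\{\|A\|\le3\text{ and }\cQ_A\text{ has at most }\xi m^2\text{ eigenvalues below }c_0\big\}\ge3/4 .
\end{equation}

The matrix of $\cQ_{\tA}$ is block diagonal, with $i$-th block $T^{-1}\sum_t1\{i\in S^t\}\tP_{S^t}$. Given $A$, this block has mean $\rho\,\E[\tP_{S\cup i}\mid A]$ and total variance at most $d/T$. Since $\|\tP_{S\cup i}-\tP_S\|_F\le1$, Lemma~\ref{lem:iso} gives
\[
\E\|\cQ_{\tA}-\rho\theta I\|_F^2\le md/T+o(m^2).
\]
For large $T$, Markov's inequality shows that with probability at least $7/8$, at most $\xi m^2$ eigenvalues of $\cQ_{\tA}$ are below $\rho\theta/2$.

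W.h.p.\ $cI\preceq\Sigma\preceq9I$, because $\alpha<1$. As $\|P(A_S)v\|$ is the distance from $v$ to the range of $A_S$, we then have $\cQ_A(H)\ge c\,\cQ_{\tA}(\Sigma^{-1/2}H)$, while $\|\Sigma^{-1/2}H\|_F\ge\|H\|_F/3$. The Courant--Fischer theorem gives \eqref{eq:few} with $c_0=c\rho\theta/18$.

\subsection{Construction of the Candidate Set}

Choose $\xi$ with $\xi\log(1+12/\eta)\le\eta/2$, take the corresponding $T$, and set $\kappa=4TC_1m$. Choose $\sigma\le2^{-8}$, independent of $m$, so small that the bound in Lemma~\ref{lem:classes} is at most $c_0\eta^2m/4$.

Let $\cL(Y)$ consist of all $B$ with $\|B\|\le3$ for which there exist supports $S^1,\dots,S^T$ such that
\begin{enumerate}
\item $\KL[\cN_{B_{S^t}}\,\|\,f_Y]\le\kappa$ for every $t$, and
\item $\cQ_B$ has at most $\xi m^2$ eigenvalues below $c_0$.
\end{enumerate}
This is a Borel condition on $(B,Y)$. For $B=A$ and random supports independent of $(A,Y)$, the first requirement holds with probability at least $3/4$, by \eqref{eq:pred} and Markov's inequality. Together with \eqref{eq:few}, this gives $\Prob\{A\in\cL(Y)\}\ge1/2$.

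Now fix $Y$. Label each $B\in\cL(Y)$ by one witnessing tuple of supports, together with the classes from Lemma~\ref{lem:classes} of $B_{S^1},\dots,B_{S^T}$. There are at most $(2^m\cdot4e^{2\kappa})^T=e^{o(m^2)}$ labels.

Pick one representative $B$ for each label in use. Every $B'$ with the same label has $\cQ_B(B')\le c_0\eta^2m/4$. It therefore lies within $\eta\sqrt m/2$ of the span of the eigenvectors of $\cQ_B$ with eigenvalues below $c_0$. Its projection onto that span has Frobenius norm at most $3\sqrt m$. These projections are covered by $(1+12/\eta)^{\xi m^2}\le e^{\eta m^2/2}$ balls of radius $\eta\sqrt m/2$. Doubling the radii and summing over labels completes the proof. \qed

\section{Proof of Lemma~\ref{lem:test}}

For $u\in\R^m$, let $\nu_u$ be the law of $u^\top x_1$. These laws are uniformly subgaussian over bounded $u$. Write $d_W$ for the 1-Wasserstein distance. For $m\times n$ matrices,
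\begin{equation}\label{eq:lip}
|\cD(R)-\cD(R')|\le\|R-R'\|_F/\sqrt{mn}.
\end{equation}

Given $A$, the entries in row $i$ of $A^\top AX$ are i.i.d.\ with law $\nu_u$, where $u=A^\top a_i$. In probability, $u_i\to\alpha$, $\max_{l\ne i}|u_l|\to0$ and $\sum_{l\ne i}u_l^2\to\alpha$. Lindeberg's theorem and uniform integrability give $d_W(\nu_u,\nu)\to0$ in probability. If $\Phi_u$ is the distribution function of $\nu_u$, the expected distance from $\nu_u$ to the empirical law of the row is at most $n^{-1/2}\int\sqrt{\Phi_u(1-\Phi_u)}$. This is $O(n^{-1/2})$ when $\|A\|\le3$. By bounded convergence and symmetry among the rows, $\E[1\{\|A\|\le3\}\,\cD(A^\top AX)]\to0$. This proves the first assertion.

Now fix regular $A,B$ with $\ell(B,A)>\eps$, and put $\zeta=\min\{\eps^2,\alpha\}/8$. Call a column $v$ of $B$ \emph{unmatched} if $\max_l|a_l^\top v|\le\alpha-\zeta$. Any other column is within squared distance $2\zeta+o(1)$ of some $\pm a_l$. Two columns of $B$ cannot be matched to the same $l$, since their sum and their difference both have squared norm $2\alpha+o(1)$, whereas $8\zeta\le\alpha$. If at most $\zeta m$ columns were unmatched, extending the matching to a signed permutation would give $\ell(B,A)^2\le7\zeta+o(1)<\eps^2$. So more than $\zeta m$ columns are unmatched.

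We claim there is $w>0$ such that $d_W(\nu_{A^\top v},\nu)\ge w$ for all large $m$, all regular $A,B$ and all unmatched $v$. Otherwise there is a sequence with $m\to\infty$ along which $\nu_u\to\nu$, where $u=A^\top v$ and $\|u\|\le4$. The fourth cumulants then converge. An entry of $X$ has fourth cumulant $3\rho(1-\rho)\ne0$, so $\sum_lu_l^4\to\alpha^4$.

On the other hand, fix $t>0$. At most $16/t^2$ indices have $|u_l|>t$. By regularity, the Gram matrix of those atoms has norm $\alpha+o(1)$, so the sum of $u_l^2$ over them is at most $\alpha^2+o(1)$. Thus
\[
\limsup\sum_lu_l^4\le(\alpha-\zeta)^2\alpha^2+16t^2 .
\]
This is less than $\alpha^4$ for small $t$, which proves the claim.

Convexity of $d_W$ now gives $\E_X\cD(B^\top AX)\ge\zeta w$. Set $b=\zeta w/4$. By \eqref{eq:lip}, the map $X\mapsto\cD(B^\top AX)$ is $9/\sqrt{mn}$-Lipschitz, and (F3) gives the tail bound. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:bayes}}

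We construct a set of factorizations, of probability at least $1/4$, on which nearby products have nearby factors. We then show that almost every factorization is close to this set. It suffices to take $\eps<1$ and to obtain errors $C\eps$ in place of $\eps$.

We may assume $\alpha<1$. If $\alpha=1$, choose $\alpha'\in(\rho,1)$ with $1-\alpha'\le\eps^2/2$ and $\beta>\alpha'/(\alpha'-\rho)$. Apply the result to the first $\lfloor\alpha'm\rfloor$ rows, and estimate the other rows of $A$ by zero. These rows have Frobenius norm at most $\eps\sqrt m$, except with exponentially small probability.

\subsection{Choice of Parameters}

Split $X=[X_1,X_2]$, where $X_1$ has $\lfloor(\beta+\beta^*)m/2\rfloor$ columns and $X_2$ has the remaining $n_2\ge cm$. (The proof of Lemma~\ref{lem:test} uses only that the number of columns is at least a constant times $m$.) Let $\rho'=(\alpha+\rho)/2$, and let $\mathcal X$ be the set of vectors in $\R^m$ with norm at most $\sqrt m$ and at most $\rho'm$ nonzero entries.

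We first choose $\delta_1\le\eps/2$ so that w.h.p.
\begin{equation}\label{eq:codes}
\text{for all $j$ and all $x\in\mathcal X$:}\qquad\|A(x-x_j)\|\le\delta_1\sqrt m\ \Longrightarrow\ \|x-x_j\|\le\eps\sqrt m .
\end{equation}
To see that this is possible, take a $\delta_1\sqrt m$-net of $\mathcal X$ with at most $2^m(3/\delta_1)^{\rho'm}$ points. If $\|A\|\le3$ and \eqref{eq:codes} fails, some net point $x$ has $\|x-x_j\|\ge\eps\sqrt m/2$ and $\|A(x-x_j)\|\le4\delta_1\sqrt m$. Given $X$, the Gaussian small-ball bound assigns this event probability at most $(C\delta_1/\eps)^d$ for each $x$ and $j$. Because $\rho'<\alpha$, the union bound tends to zero for small $\delta_1$.

The other parameters are fixed in the following order, all independently of $m$.
\begin{enumerate}
\item Put $\eps_1=\eps\delta_1/(2C_0)$. Let $b,b'$ be given by Lemma~\ref{lem:test} for $X_2$ and accuracy $\eps_1$.
\item Choose $\eta\le b'/4$ with $6C_0\eta\sqrt{m/n_2}\le b$.
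\item Let $\sigma$ and $\cL$ be given by Lemma~\ref{lem:list} for $X_1$ and $\eta$.
\item Choose $\delta_2\le\eps\delta_1/2$ with $\delta_2^2\le\eta\sigma^2/2$ and $3\delta_2\sqrt{m/n_2}<b$.
\end{enumerate}
The Gaussian noise of level $\sigma$ serves only as an auxiliary device here. For a matrix $Y_1$ of the shape of $AX_1$, define
\[
\Lambda(Y_1,u)=\big\{B:\ \Prob_W\{B\in\cL(Y_1+\sigma W)\}\ge u\big\}.
\]

\subsection{A Set of Good Factorizations}

Let $\cG$ be the set of pairs $(A,X)$ satisfying the following conditions.
\begin{itemize}
\item[(G1)] $A$ is regular, $\|X\|\le C_0\sqrt m$, all columns of $X$ lie in $\mathcal X$, and \eqref{eq:codes} holds.
\item[(G2)] $A\in\Lambda(AX_1,1/4)$.
\item[(G3)] $\cD(A^\top AX_2)\le b$.
\item[(G4)] Every regular $B\in\Lambda(AX_1,e^{-\eta m^2})$ with $\ell(B,A)>\eps_1$ has $\cD(B^\top AX_2)\ge2b$.
\end{itemize}
The complement of $\cG$ is a projection of a Borel set, so $\cG$ is universally measurable. Conditions (G1) and (G3) hold w.h.p. The conditional probability of $A\in\cL(AX_1+\sigma W)$ given $(A,X_1)$ has mean at least $1/2$, so (G2) holds with probability at least $1/3$.

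For (G4), condition on $(A,X_1)$ with $A$ regular. Suppose $B_1,\dots,B_L\in\Lambda(AX_1,e^{-\eta m^2})$ are pairwise more than $2\eta\sqrt m$ apart. Any set $\cL(\cdot)$ contains at most $e^{\eta m^2}$ of them, while $\cL(AX_1+\sigma W)$ contains at least $Le^{-\eta m^2}$ on average. Hence $L\le e^{2\eta m^2}$.

The matrices $B$ appearing in (G4) therefore contain a $2\eta\sqrt m$-net of at most this size, chosen without reference to $X_2$. By Lemma~\ref{lem:test}, all net points have $\cD(B^\top AX_2)>3b$, except with probability $e^{-b'm^2/2}$. If $\|X\|\le C_0\sqrt m$, then by \eqref{eq:lip}, moving $B$ by $2\eta\sqrt m$ changes $\cD(B^\top AX_2)$ by at most $6C_0\eta\sqrt{m/n_2}\le b$. So (G4) holds w.h.p., and $\Prob(\cG)\ge1/4$ for large $m$.

\subsection{Stability within the Good Set}\label{app:stable}

Let $(A,X),(A',X')\in\cG$ satisfy $\|AX-A'X'\|_F\le\delta_2m$. For any Borel set $\mathcal E$, Cauchy--Schwarz applied to the Gaussian likelihood ratio gives
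\[
\Prob_W\{AX_1+\sigma W\in\mathcal E\}\ge e^{-\delta_2^2m^2/\sigma^2}\ \Prob_W\{A'X_1'+\sigma W\in\mathcal E\}^2 .
\]
Thus (G2) for $(A',X')$ implies $A'\in\Lambda(AX_1,e^{-\eta m^2})$ for large $m$. By (G3) for $(A',X')$ and \eqref{eq:lip},
\[
\cD(A'^\top AX_2)\le b+3\delta_2\sqrt{m/n_2}<2b .
\]
Condition (G4) for $(A,X)$ now forces $\|A'-A\Pi\|_F\le\eps_1\sqrt m\le\eps\sqrt m$ for some signed permutation $\Pi$. Consequently
\[
\|A(X-\Pi X')\|_F\le(\delta_2+C_0\eps_1)m\le\eps\delta_1m .
\]
At most $\eps^2m$ columns of $A(X-\Pi X')$ have norm above $\delta_1\sqrt m$. For those indices we use $\|x_j-\Pi x_j'\|\le2\sqrt m$, and for the others we use \eqref{eq:codes}. This gives $\|X-\Pi X'\|_F^2\le(4+\beta)\eps^2m^2$.

\subsection{The Estimator}

Enumerate a countable dense subset of $\cG$. Given $Y$, return its first member $(\hat A,\hat X)$ with $\|\hat A\hat X-Y\|_F<\delta_2m/2$, or zero if there is none. Choose $\delta\le\eps$ with $(4+C_0)\delta<\delta_2/2$.

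Since $\Prob(\cG)\ge1/4$, Gaussian concentration and (F3) show that, except with probability exponentially small in $m^2$, there is $(A_0,X_0)\in\cG$ with
\[
\|A-A_0\|_F\le\delta\sqrt m,\qquad\|X-X_0\|_F\le\delta m .
\]
Suppose also that $\|A\|\le3$, which fails with probability at most $e^{-cm}$. Then for every $E$ with $\|E\|_F\le\delta m$,
\[
\|AX+E-A_0X_0\|_F\le\delta m+\|A\|\,\|X-X_0\|_F+\|A-A_0\|_F\|X_0\|<\delta_2m/2 .
\]
So the search succeeds, and its output has $\|\hat A\hat X-A_0X_0\|_F\le\delta_2m$. By Section~\ref{app:stable}, after a signed permutation $\hat A$ is within $C\eps\sqrt m$ of $A_0$ and $\hat X$ is within $C\eps m$ of $X_0$. The triangle inequality proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:bayes}, take $E$ to be the noise in \eqref{eq:model}. If its level is below $\delta/(2\sqrt{\alpha\beta})$, then w.h.p.\ $\|E\|_F\le\delta m$. Since $\|\hat A\|\le3$, the variables $\ell(\hat A,A)^2$ are uniformly integrable. Hence $\limsup_m\cR_m\le\eps^2$ at all such noise levels. \qed

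\section{Proof of Theorem~\ref{thm:converse}}

Adding noise cannot reduce the Bayes risk, so assume $\sigma\le1$. Fix an estimator $\hat A$, and use the notation of Appendix~\ref{app:info}. Let $K_1$ index the entries of $\sqrt mA$. Let the $g_l$ be the $L=2^mm!$ maps $Y\mapsto\sqrt m\,\hat A(Y)\Pi$. Then
\[
\min_l\|Z_{K_1}-g_l(Y)\|^2=m^2\ell(\hat A,A)^2,\qquad\log L=o(m^2).
\]
Put $\omega=\alpha+\rho\beta-\alpha\beta$, which is positive because $\beta<\beta^*$. We have $\E[1_{\mathcal S}(k+md-q)]=(\omega+o(1))m^2$. Inserting Lemma~\ref{lem:entropy} into \eqref{eq:cond} and using \eqref{eq:Ejac} gives, for any fixed $\tau\in(0,1]$,
\[
m^{-2}\cI_n\ge\Delta\log\frac1\sigma+(\omega-o(1))\log\frac1\tau-\frac{\E\,\ell(\hat A,A)^2}{2\tau^2}-C .
\]
By Theorem~\ref{thm:info}, the left side is at most $\Delta\log(1/\sigma)+C$, so the terms containing $\sigma$ cancel. For large $m$, uniformly over estimators,
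\[
\E\,\ell(\hat A,A)^2\ge2\tau^2\Big(\frac\omega2\log\frac1\tau-C_2\Big),
\]
where $C_2$ does not depend on $\sigma$ or $\tau$. Take $\tau=e^{-2(C_2+1)/\omega}$ and $\eps_0=2\tau^2$. \qed

\end{document}
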